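# Deflator pairs and utility maximization with addictive habit formation in incomplete semimartingale markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal consumption with linear addictive habit formation in an incomplete semimartingale market. We assume no unbounded profit with bounded risk, a finite superhedging price for subsistence consumption, and finite value functions. Yu's duality then holds for random utilities and any horizon, without asymptotic elasticity or nonreplicability conditions. We show that the dual problem can be posed and solved over explicit pairs of supermartingales. For a positive initial habit, the optimal pair is unique and is given by a formula in the optimal plan, and the value function is continuously differentiable in wealth and habit. If prices are also continuous, the first order condition differs locally from the complete market one by a term carried by the subsistence boundary. For a finite horizon, bounded habit coefficients, a continuous filtration and a market with a martingale measure, this term vanishes for all utility fields with finite values exactly when subsistence consumption is replicable.

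## 1. Introduction

Habit formation preferences compare current consumption with a standard of living built from past consumption. Since Constantinides [3], they have been a standard explanation of the equity premium. In the linear addictive model, the investor maximizes $\mathbb E\int_0^T U(t,c_t-Z_t)\,dt$ subject to $c\ge Z$, where
$$dZ_t=(\delta_tc_t-\alpha_tZ_t)\,dt,\qquad Z_0=z.$$
Complete markets were treated by Detemple and Zapatero [8, 9], Schroder and Skiadas [22], and Englezos and Karatzas [11]. There, the optimal plan for initial wealth $x$ satisfies
$$U'(t,c_t-Z_t)=\Gamma^Y_t:=Y_t+\delta_t\,\mathbb E\Big[\int_t^Te^{\int_t^s(\delta_v-\alpha_v)dv}Y_s\,ds\,\Big|\,\mathcal F_t\Big],\qquad \mathbb E\int_0^Tc_tY_t\,dt=xY_0, \tag{1.1}$$
where $Y$ is a multiple of the state price density. Muraviev [20] studied incomplete markets in discrete time.

Yu [26, Theorems 4.1 and 4.2] obtained existence, uniqueness and duality in incomplete semimartingale markets. His hypotheses include a finite horizon, an equivalent local martingale measure, a deterministic utility with reasonable asymptotic elasticity at zero and infinity, and nonreplicability of subsistence consumption. His dual optimizer lies in an abstract polar set. It is not identified with a state price density, and no analogue of (1.1) is obtained in general. The extension to transaction costs [27] also uses the elasticity conditions and an abstract dual domain.

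For time separable preferences, Mostovyi [17, 18] replaced asymptotic elasticity by finiteness of the value functions, and Chau, Cosso, Fontana and Mostovyi [2] removed the martingale measure. Tanana [25] developed duality for ratchet and drawdown constraints. These results do not say what replaces (1.1).

Our starting point is that consuming above the habit creates a liability: a number of units of a fixed annuity, which the investor must superhedge from then on. We price cash and this annuity by two separate processes $Y$ and $P$. Under the assumptions of Section 2 and the finiteness condition (F) of Section 4, we prove the following.

1. The duality of [26] holds without the hypotheses listed above, and (F) is necessary for it (Theorem 4.1). One assertion of [26], that supergradients lie in the *open* dual cone, is false in general and is replaced by its closed version (Example 4.2).
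2. For $z\ge0$, the dual problem is attained over pairs $(Y,P)$. For $z>0$, the optimal pair is unique and explicit, and the primal value function is $C^1$ (Theorem 4.2). By contrast, value functions with a general random endowment need not be differentiable [4].
3. For continuous prices and $z>0$, the drift of $Y$ acts only when wealth equals the superhedging cost of subsistence, and it determines the extra drift of $P$ (Theorem 4.3). For a finite horizon, bounded coefficients, a continuous filtration and a market with a martingale measure, this drift is nonzero for some utility field exactly when the annuity is not replicable (Theorem 4.4).
4. Even under all the hypotheses of [26], optimal marginal utility need not equal $\Gamma^Y$ for any nonnegative supermartingale $Y$ (Example 4.1).

Items 2–4 are the main contribution. Most of item 1 follows by applying Mostovyi's abstract theorem to Yu's auxiliary problem, along the lines of Hugonnier and Kramkov [15] and of [18]. Our pairs are modeled on the supermartingale deflators of Kramkov and Schachermayer [16]; two-component deflators also occur under transaction costs [5]. The compactness argument uses Fatou limits, as in [13, 28]. Multipliers that act only on a boundary are known for imposed borrowing constraints, from He and Pagès [14], El Karoui and Jeanblanc-Picqué [10], and Mostovyi and Sîrbu [19]. Here the boundary is generated by the investor's own consumption.

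Section 2 describes the model, and Section 3 introduces deflator pairs. The main results are stated in Section 4 and proved in Section 5.

## 2. Market model

### 2.1. The financial market

Fix $T\in(0,\infty]$ and a filtered probability space satisfying the usual conditions, with $\mathcal F_0$ trivial. Processes are indexed by $[0,T)$, and localizing sequences increase to $T$. The bond equals $1$, and the risky assets form an $\mathbb R^d$-valued semimartingale $S$. The letter $H$ denotes a predictable $S$-integrable process. Let $\mathcal X$ be the set of nonnegative processes $1+H\cdot S$.

We write $\mathbb L^0_+$ for the finite nonnegative optional processes, identified $dt\otimes\mathbb P$-a.e., with convergence in the measure $e^{-t}dt\otimes\mathbb P$. Put $\langle f,g\rangle=\mathbb E\int_0^Tf_tg_t\,dt$. The polar of $\mathcal C\subset\mathbb L^0_+$ is
$$\mathcal C^\circ=\{f\in\mathbb L^0_+:\langle g,f\rangle\le1\text{ for all }g\in\mathcal C\}.$$
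By the bipolar theorem [1], $\mathcal C^{\circ\circ}$ is the closed convex solid hull of $\mathcal C$.

### 2.2. Absence of arbitrage and hedging

A *supermartingale deflator* is a nonnegative càdlàg process $Y$ such that $YX$ is a supermartingale for all $X\in\mathcal X$. Let $\mathcal Z$ consist of the strictly positive ones with $Y_0=1$ for which every $YX$ is a local martingale.

**Assumption 2.1.** $\mathcal Z\ne\varnothing$.

This is equivalent to no unbounded profit with bounded risk on every $[0,t]$, $t<T$ [2, Proposition 2.1].

We take $\mathcal M=\mathcal Z$, with one alternative. In the *setting of* [26], $T<\infty$, the market is defined on $[0,T]$, and there is an equivalent measure under which all $X\in\mathcal X$ are local martingales. In that setting one may instead take for $\mathcal M$ the density processes of these measures. Our results hold for either choice. We use three standard facts.

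* **(M1)** $\mathcal M$ is closed under countable convex combinations [2, Lemma 3.2].
* **(M2)** If $Y,Y'\in\mathcal M$ and $t<T$, then switching from $Y$ to $Y_tY'/Y'_t$ at time $t$ on an event of $\mathcal F_t$ gives an element of $\mathcal M$.
* **(M3)** If $L$ is adapted and càdlàg, and $YL$ is a local supermartingale for all $Y\in\mathcal M$, then $L=L_0+H\cdot S-K$ for some $H$ and some *withdrawal process* $K$, that is, an adapted nondecreasing càdlàg process with $K_0=0$.

Property (M3) is the optional decomposition theorem [12, 23]. It is applied on compact intervals, after replacing $S$ by $\varphi\cdot S$ for a predictable $\varphi>0$ such that $\varphi\cdot S$ has a local martingale density [7, 24].

A *hedge* of an optional process $c\ge0$ is a nonnegative process
$$X=X_0+H\cdot S-\int_0^\cdot c_t\,dt-K, \tag{2.1}$$
where $K$ is a withdrawal process. If $K=0$, we say that $X$ *finances* $c$. Put
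$$\pi^c_t=\operatorname*{ess\,sup}_{Y\in\mathcal M}\frac1{Y_t}\mathbb E\Big[\int_t^Tc_sY_s\,ds\,\Big|\,\mathcal F_t\Big].$$
The next result is standard. We include the proof because we also need signed streams.

**Proposition 2.1.**

(a) *Every hedge $X$ of $c\ge0$ satisfies $X\ge\pi^c$.*

(b) *Let $c$ be optional with $\sup_{Y\in\mathcal M}\langle|c|,Y\rangle<\infty$. Then $\pi^c$ has a càdlàg version of the form (2.1), with some $H^c$ and $K^c$. Moreover,*
$$\langle c,Y\rangle+\mathbb E[Y_tK^c_t]\le\pi^c_0,\qquad Y\in\mathcal M,\ t<T. \tag{2.2}$$

*Proof.* Let $X$ have the form (2.1), where $X_0+H\cdot S$ is a difference of nonnegative self-financing wealth processes. For $Y\in\mathcal M$, integration by parts shows that
$$YX+\int_0^\cdot Y_t\,(c_t\,dt+dK_t) \tag{2.3}$$
is a local martingale. In case (a) it is nonnegative, hence a supermartingale, and (a) follows.

In case (b), property (M2) shows that the family defining $\pi^c_t$ is directed upward and that $Y\pi^c+\int Yc\,dt$ is a supermartingale for each $Y\in\mathcal M$. Integrability follows from $|\pi^c|\le\pi^{|c|}$. The right limit of $\pi^c$ along the rationals is at most $\pi^c_t$, by the supermartingale property. It is at least $\pi^c_t$, because each process in the essential supremum is right-continuous. So it is a càdlàg version. Integration by parts and (M3), applied to $\pi^c+\int c\,dt$, give the decomposition.

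We have $\pi^c_0+H^c\cdot S\ge-(\pi_0^{|c|}+H^{|c|}\cdot S)$, so (2.3) is a local martingale for $X=\pi^c$. It dominates the martingale $\mathbb E[\int_0^TcY\,ds\mid\mathcal F_t]$ and is therefore a supermartingale. Hence
$$\pi_0^c\ge\langle c,Y\rangle+\mathbb E\int_0^tY\,dK^c\ge\langle c,Y\rangle+\mathbb E[Y_tK^c_t].\qquad\square$$

Thus $c\ge0$ can be financed from $x$ if and only if $\langle c,Y\rangle\le x$ for all $Y\in\mathcal M$. If moreover $c>0$ a.e., then $\pi^c>0$ on $[0,T)$, because the nonnegative supermartingale $Y\pi^c$ is absorbed at zero.

### 2.3. Consumption habit formation

Let $\alpha$ and $\delta\ge0$ be optional, with $\int_0^t(|\alpha_s|+\delta_s)\,ds<\infty$ for $t<T$. Set
$$w_t=e^{\int_0^t(\delta_s-\alpha_s)ds},\qquad \tilde w_t=e^{-\int_0^t\alpha_sds},\qquad\beta_t=\delta_t/w_t.$$
In terms of net consumption $g=c-Z\ge0$, the habit equation becomes
$$Z=wN,\qquad N_t=z+\int_0^t\beta_sg_s\,ds,\qquad c=c(g,z):=g+wN. \tag{2.4}$$
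So $N_t$ is the number of annuities with payment rate $w$ that the investor owes at time $t$.

**Assumption 2.2.** $\bar p:=\sup_{Y\in\mathcal M}\langle w,Y\rangle<\infty$.

Without this assumption, no plan can be financed when $z>0$. Write $\underline p=\inf_{Y\in\mathcal M}\langle w,Y\rangle$ and $\pi=\pi^w$, so that $\pi_0=\bar p$.

### 2.4. The utility field

For every $(t,\omega)$, the function $U(t,\omega,\cdot)$ is strictly increasing, strictly concave and $C^1$ on $(0,\infty)$, with $U'(0+)=\infty$ and $U'(\infty)=0$. We set $U(0)=U(0+)$ and assume that $U(\cdot,\cdot,x)$ is optional for each $x$. Let $I=(U')^{-1}$ and $V(y)=\sup_{x>0}\{U(x)-xy\}$. Define
$$\mathbb U(g)=\mathbb E\int_0^TU(t,g_t)\,dt,\qquad\mathbb V(\Gamma)=\mathbb E\int_0^TV(t,\Gamma_t)\,dt.$$
By convention, $\mathbb U(g)=-\infty$ if $U^-(g)$ is not integrable, and $\mathbb V(\Gamma)=\infty$ if $V^+(\Gamma)$ is not integrable. The assumptions of this section are in force throughout.

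## 3. A new characterization of the dual domain

### 3.1. The auxiliary problem

We recall the reduction of [22, 26]. For a supermartingale deflator $Y$, put
$$P^Y_t=\mathbb E\Big[\int_t^Tw_sY_s\,ds\,\Big|\,\mathcal F_t\Big],$$
so that $\Gamma^Y=Y+\beta P^Y$. Tonelli's theorem and optional projection give
$$\langle c(g,z),Y\rangle=\langle g,\Gamma^Y\rangle+z\langle w,Y\rangle. \tag{3.1}$$
For $(x,z)\in\mathbb R^2$, define
$$\mathcal A(x,z)=\{g\in\mathbb L^0_+:\langle g,\Gamma^Y\rangle\le x-z\langle w,Y\rangle\text{ for all }Y\in\mathcal M\}.$$
Let $\mathcal H=\{(x,z):x>\max(z\bar p,z\underline p)\}$ and $\mathcal H_+=\mathcal H\cap\{z\ge0\}$. The primal problem is
$$u(x,z)=\sup_{g\in\mathcal A(x,z)}\mathbb U(g),\qquad(x,z)\in\mathcal H. \tag{3.2}$$
On $\mathcal H_+$, Proposition 2.1 and (3.1) show that $g\in\mathcal A(x,z)$ exactly when $c(g,z)$ can be financed from $x$. There, (3.2) is the habit formation problem and does not depend on the choice of $\mathcal M$.

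### 3.2. Deflator pairs

Let $\mathcal W$ be the set of hedges of $w$. Its smallest element is $\pi$.

**Definition 3.1.** A pair $(Y,P)$ of nonnegative adapted càdlàg processes is a *deflator pair* if

* **(P1)** $P+\int_0^\cdot w_tY_t\,dt$ is a supermartingale;
* **(P2)** $YW-P$ is a nonnegative supermartingale for every $W\in\mathcal W$.

The convex cone of deflator pairs is denoted by $\mathcal P$.

Every pair satisfies $P\le\pi Y$. Applying (P2) to $\pi+mX$ with $X\in\mathcal X$, dividing by $m$ and letting $m\to\infty$ shows that $Y$ is a supermartingale deflator.

**Proposition 3.1.** *For $\Gamma\in\mathbb L^0_+$ and $(y,r)\in\mathbb R^2$, the following are equivalent.*

(a) *$\langle g,\Gamma\rangle\le xy-zr$ for all $(x,z)\in\mathcal H_+$ and $g\in\mathcal A(x,z)$.*

(b) *There is $(Y,P)\in\mathcal P$ with $\Gamma\le Y+\beta P$ a.e., $Y_0\le y$ and $\bar pY_0-P_0\le\bar py-r$.*

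The proof is in Section 5.2.

## 4. The dual problem and main results

Let $\overline{\mathcal R}=\{(y,r):y\ge0,\ \underline py\le r\le\bar py\}$, and let $\mathcal R$ be its relative interior. As in [26], for $(y,r)\in\overline{\mathcal R}$ put
$$\mathcal Y(y,r)=\{\Gamma\in\mathbb L^0_+:\langle g,\Gamma\rangle\le xy-zr\text{ for all }(x,z)\in\mathcal H,\ g\in\mathcal A(x,z)\},$$
$$v(y,r)=\inf_{\Gamma\in\mathcal Y(y,r)}\mathbb V(\Gamma).$$
Our finiteness condition is
$$u(x,0)>-\infty\ \text{ for all }x>0,\qquad\inf_{Y\in\mathcal M}\mathbb V(y\Gamma^Y)<\infty\ \text{ for all }y>0. \tag{F}$$

**Theorem 4.1.** *Condition (F) holds if and only if $u$ is finite on $\mathcal H$ and $v$ is finite on $\mathcal R$. In that case the following hold.*

(i) *For $(x,z)\in\mathcal H$ and $(y,r)\in\mathcal R$, respectively,*
$$u(x,z)=\inf_{(y,r)\in\mathcal R}\{v(y,r)+xy-zr\},\qquad v(y,r)=\sup_{(x,z)\in\mathcal H}\{u(x,z)-xy+zr\}.$$

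(ii) *The primal problem has a unique optimizer $g^*$ at each point of $\mathcal H$, and the dual problem has a unique optimizer at each point of $\mathcal R$. Both are strictly positive a.e. The function $v$ is $C^1$ on $\mathcal R$, which is a ray if $\underline p=\bar p$.*

(iii) *If $(y,-r)$ is a supergradient of $u$ at $(x,z)\in\mathcal H$, then $(y,r)\in\overline{\mathcal R}$, the process $\Gamma^*=U'(g^*)$ is the unique minimizer for $v(y,r)$, and $\langle g^*,\Gamma^*\rangle=xy-zr$.*

(iv) *For $(x,z)\in\mathcal H$,*
$$u(x,z)=\inf_{y>0,\,Y\in\mathcal M}\{\mathbb V(y\Gamma^Y)+y(x-z\langle w,Y\rangle)\}.$$

**Remark 4.1.** The hypotheses of [26, Theorem 4.2] make both value functions finite [26, Lemmas 5.4 and 5.12], so they imply (F).

In general, $Y\le\Gamma^Y\le(1+\beta\pi)Y$ for $Y\in\mathcal M$. If $\beta\pi$ is bounded, (F) is therefore equivalent to the same condition for the problem without habit. This applies when $T<\infty$ and $\alpha,\delta$ are bounded, since then $\pi_t\le(T-t)\|w\|_\infty$. In that case the utility $U(x)=-e^{1/x}$, which [26] excludes, satisfies (F) in every market with $\mathcal Z\neq\varnothing$.

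For $(x,z)\in\mathcal H_+$, let $c^*,N^*,Z^*$ correspond to $g^*$ through (2.4). Let $X^*$ finance $c^*$ from $x$, and set
$$\Gamma^*=U'(g^*),\qquad G_t=\mathbb E\Big[\int_t^Tg^*_s\Gamma^*_s\,ds\,\Big|\,\mathcal F_t\Big].$$

**Theorem 4.2.** *Assume (F), and let $(x,z)\in\mathcal H_+$.*

(i) *We have*
$$u(x,z)=\min_{(Y,P)\in\mathcal P}\{\mathbb V(Y+\beta P)+xY_0-zP_0\}. \tag{4.1}$$
*A process $g\in\mathcal A(x,z)$ and a pair $(Y,P)\in\mathcal P$ are both optimal if and only if*
$$U'(g)=Y+\beta P\ \text{ a.e.},\qquad\langle g,Y+\beta P\rangle=xY_0-zP_0. \tag{4.2}$$

(ii) *Every minimizer satisfies $Y>0$ and $YX^*-PN^*=G$ on $[0,T)$. In particular, $X^*$ is unique.*

(iii) *If $z>0$, the minimizer is unique, and a.e.*
$$Y=\frac{Z^*\Gamma^*+\delta G}{Z^*+\delta X^*},\qquad P=w\,\frac{X^*\Gamma^*-G}{Z^*+\delta X^*}. \tag{4.3}$$
*The function $u$ is $C^1$ on $\mathcal H\cap\{z>0\}$, with $\nabla u(x,z)=(Y_0,-P_0)$.*

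(iv) *If $z>0$, some supermartingale deflator satisfies the classical conditions (1.1) at $c^*$ if and only if the minimizer satisfies $P=P^Y$.*

In the next two theorems, $z>0$, $x>\bar pz$, and $(Y,P)$ is the minimizer in (4.1). Let $A$ be the predictable nondecreasing process with $A_0=0$ such that $Y+A$ is a local martingale.

**Theorem 4.3.** *Assume (F), and let $S$ be continuous. Then $X^*\ge N^*\pi_-$, the measure $dA$ is carried by $\{X^*=N^*\pi_-\}$, and*
$$P+\int_0^\cdot w_tY_t\,dt+\int_0^\cdot\pi_{t-}\,dA_t$$
*is a local martingale. If $A\not\equiv0$, no supermartingale deflator satisfies (1.1) at $c^*$.*

**Theorem 4.4.** *In the setting of [26], suppose that $S$ and all martingales are continuous and that $\alpha,\delta$ are bounded. Fix $z>0$ and $x>\bar pz$. The following are equivalent.*

(a) *The claim $\int_0^Tw_t\,dt$ is replicable, that is, it has the same expectation under all equivalent local martingale measures.*

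(b) *$A\equiv0$ for every utility field satisfying (F).*

*If (a) fails, then (b) fails for a logarithmic utility with random weights.*

Both examples below satisfy all the hypotheses of [26, Theorem 4.2], and use the set $\mathcal M$ of that paper. They are verified in Section 5.5.

**Example 4.1.** Let $T=2$, let $S$ be constant, and let $U=\log$. Let $\eta$ have density $2s$ on $(0,1)$. The filtration is trivial before time $1$ and is generated by $\eta$ from time $1$ on. Take $(\alpha,\delta)=(1,1)$ on $[0,1)$ and $(\alpha,\delta)=(\eta,0)$ on $[1,2]$. For some $z>0$ and $x>\bar pz$, the process $\Gamma^*$ is not of the form $\Gamma^D$ for any nonnegative supermartingale $D$.

**Example 4.2.** Let $T=1$, let $S$ be constant, and let $U=\log$ and $\alpha=0$. A random time $\tau$ equals $\infty$ with probability $1/2$ and is otherwise uniform on $(0,1)$. The filtration is generated by $\mathbf 1_{\{\tau\le t\}}$. Put $\delta_t=d(\tau)\mathbf 1_{\{\tau\le t\}}$, where $d(\tau)>0$ is chosen so that $\int_0^1w_t\,dt=2$ on $\{\tau<1\}$. Then $\underline p=1$ and $\bar p=2$, but every supergradient $(y,-r)$ at a point with $z>0$ has $r=\bar py$. So $\overline{\mathcal R}$ cannot be replaced by $\mathcal R$ in Theorem 4.1(iii), contrary to [26, Theorem 4.2(iii)].

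## 5. Proofs of main results

### 5.1. The proof of Theorem 4.1

We use the following result of Mostovyi [17, Theorems 3.2 and 3.3]. It is stated there for finite measures. To apply it, use $e^{-t}dt\otimes\mathbb P$ and multiply $U$ and the dual variables by $e^t$.

**Theorem 5.1 (Mostovyi).** *Let $\mathcal C,\mathcal D\subset\mathbb L^0_+$ be the polars of each other, each containing a strictly positive element. Put $\phi(a)=\sup_{a\mathcal C}\mathbb U$ and $\psi(k)=\inf_{k\mathcal D}\mathbb V$, and suppose that $\phi>-\infty$ and $\psi<\infty$ on $(0,\infty)$.*

*Then $\phi$ and $\psi$ are finite, conjugate and $C^1$, and $\phi'$ is a decreasing bijection of $(0,\infty)$. Both problems have unique optimizers. If $k=\phi'(a)$, these satisfy $\Gamma=U'(g)$ and $\langle g,\Gamma\rangle=ak$.*

*If $\mathcal D_0\subset\mathcal D$ is closed under countable convex combinations and $\mathcal D_0^\circ=\mathcal C$, then $\psi(k)=\inf_{k\mathcal D_0}\mathbb V$.*

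For $(x,z)\in\mathcal H$, the numbers $d(Y)=x-z\langle w,Y\rangle$, $Y\in\mathcal M$, lie in an interval $[d_1,d_2]\subset(0,\infty)$. Define
$$\mathcal D_0(x,z)=\{\Gamma^Y/d(Y):Y\in\mathcal M\},\qquad\text{so that}\qquad\mathcal D_0(x,z)^\circ=\mathcal A(x,z). \tag{5.1}$$
This set is closed under countable convex combinations. Indeed, $\sum_n\lambda_n\Gamma^{Y^n}/d(Y^n)=\Gamma^Y/d(Y)$, where $Y\in\mathcal M$ is the mixture of the $Y^n$ with weights proportional to $\lambda_n/d(Y^n)$.

For $\mathcal F_t$-measurable $\zeta\ge0$, a computation from (2.4) gives
$$c(\zeta\tilde w\mathbf 1_{[t,T)},0)=\zeta e^{-\int_0^t\delta_sds}\,w\mathbf 1_{[t,T)}. \tag{5.2}$$
In particular, the strictly positive process $d_1\tilde w/\bar p$ belongs to $\mathcal A(d_1,0)\subset\mathcal A(x,z)$.

*Proof of Theorem 4.1.*

**Step 1: necessity of (F).** Suppose that $u$ and $v$ are finite. Take $\mathcal C=\mathcal A(1,0)$ and $\mathcal D=\mathcal C^\circ$. Since $\mathcal Y(y,r)\subset y\mathcal D$, Theorem 5.1 applies. Its last assertion, with $\mathcal D_0(1,0)$, gives (F). From now on, assume (F).

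**Step 2: the primal problem.** Take $\mathcal C=\mathcal A(x,z)$ and $\mathcal D=\mathcal C^\circ$. Then
$$\phi(a)=u(ax,az)\ge u(ad_1,0)>-\infty,\qquad\psi(k)\le\inf_{Y\in\mathcal M}\mathbb V(k\Gamma^Y/d_2)<\infty.$$
Theorem 5.1 gives finiteness of $u$, assertion (iv), and a unique optimizer $g^*$ with $\langle g^*,U'(g^*)\rangle=\phi'(1)$. Since $U'(g^*)$ is finite, $g^*>0$ a.e.

The concave function $u$ has a supergradient at every point of the open set $\mathcal H$. Let $(y,-r)$ be one at $(x,z)$. Then $\phi'(1)=xy-zr$. For $(x',z')\in\mathcal H$ and $g\in\mathcal A(x',z')$, we have $g^*+\varepsilon g\in\mathcal A(x+\varepsilon x',z+\varepsilon z')$. Hence
$$\langle g,U'(g^*+\varepsilon g)\rangle\le\frac{\mathbb U(g^*+\varepsilon g)-\mathbb U(g^*)}{\varepsilon}\le x'y-z'r.$$
Taking $g=0$ gives $(y,r)\in\overline{\mathcal R}$. Letting $\varepsilon\downarrow0$ gives $\Gamma^*\in\mathcal Y(y,r)$, by monotone convergence.

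By Fenchel's inequality, $u(x,z)\le\mathbb V(\Gamma)+xy-zr$ for all $\Gamma\in\mathcal Y(y,r)$, with equality exactly when $\Gamma=\Gamma^*$. This proves (iii). The same inequality holds at every point of $\overline{\mathcal R}$. For $(y_0,r_0)\in\mathcal R$, the point $(y+\varepsilon y_0,r+\varepsilon r_0)$ lies in $\mathcal R$, and its dual domain contains $\Gamma^*$. Letting $\varepsilon\downarrow0$ gives the first identity in (i).

**Step 3: the dual problem.** Fix $(y,r)\in\mathcal R$. Let $\mathcal G$ be the union of the sets $\mathcal A(x,z)$ over $(x,z)\in\mathcal H$ with $xy-zr\le1$. It is convex and solid, and it contains $\mathcal A(1/y,0)$. By scaling, $\mathcal G^\circ=\mathcal Y(y,r)$. Thus $\mathcal C=\operatorname{cl}\mathcal G$ and $\mathcal D=\mathcal Y(y,r)$ are the polars of each other.

Choose $\varepsilon>0$ such that $(y,r)-\varepsilon(1,p)\in\overline{\mathcal R}$ for all $p\in[\underline p,\bar p]$. Then $\varepsilon\Gamma^Y\in\mathcal D$ for all $Y\in\mathcal M$. By (F), Theorem 5.1 applies with $\psi(k)=v(ky,kr)$. So $v(y,r)$ is finite and has a unique minimizer $\hat\Gamma>0$, and
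$$\langle\hat g,\hat\Gamma\rangle=-\psi'(1),\qquad\text{where }\hat g=I(\hat\Gamma). \tag{5.3}$$

Let $s=\sup_{\mathcal H}\{u(x,z)-xy+zr\}$, so that $s\le v(y,r)$. Given $g\in a\mathcal C$, take $g^n\in a\mathcal G$ converging a.e. to $g$. Given $b>0$, take $g^0\in\mathcal A(b/y,0)$ with $\mathbb U(g^0)>-\infty$. By Fatou's lemma,
$$\mathbb U(g)\le\liminf_n\mathbb U(g^n+g^0)\le s+a+b.$$
Hence $v(y,r)=\sup_a\{\phi(a)-a\}\le s$. This completes (i).

**Step 4: smoothness of $v$.** If $\underline p=\bar p$, this is the smoothness of $\psi$. Otherwise $\mathcal R$ is open, and it suffices to show that the convex function $v$ has only one subgradient at $(y,r)$ [21, Section 25].

Let $(-x,z)$ be a subgradient. By (5.3), $\langle\hat g,\hat\Gamma\rangle=xy-zr$. For $Y\in\mathcal M$, we have $\hat\Gamma+\varepsilon\Gamma^Y\in\mathcal Y(y+\varepsilon,r+\varepsilon\langle w,Y\rangle)$. Therefore
$$\langle I(\hat\Gamma+\varepsilon\Gamma^Y),\Gamma^Y\rangle\le\frac{\mathbb V(\hat\Gamma)-\mathbb V(\hat\Gamma+\varepsilon\Gamma^Y)}\varepsilon\le x-z\langle w,Y\rangle.$$
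It follows that $(x,z)\in\operatorname{cl}\mathcal H$ and $\hat g\in\mathcal A(x,z)$.

The process $\hat g$ is maximal in $\mathcal A(x,z)$. Indeed, every $g$ in this set lies in $\mathcal A(x+\varepsilon,z)$ for all $\varepsilon>0$. So $\langle g,\hat\Gamma\rangle\le xy-zr=\langle\hat g,\hat\Gamma\rangle$, and $\hat\Gamma>0$.

Put $c=c(\hat g,z)$, which may be signed. Proposition 2.1(b) applies, and $\pi^c_0\le x$. For $t<T$, set
$$h=\frac{x-\pi^c_0+K^c_t}{1+\pi_t}\,\tilde w\mathbf 1_{[t,T)}.$$
By (3.1), (5.2), the bound $P^Y\le\pi Y$ and (2.2),
$$\langle h,\Gamma^Y\rangle\le x-\pi^c_0+\mathbb E[Y_tK^c_t]\le x-\langle c,Y\rangle,\qquad Y\in\mathcal M.$$
Thus $\hat g+h\in\mathcal A(x,z)$, and maximality gives $h=0$. Hence $\pi^c_0=x$ and $K^c\equiv0$.

Suppose that $(-x_i,z_i)$, $i=1,2$, are distinct subgradients. Since $x_1y-z_1r=x_2y-z_2r$, we may assume $z_1<z_2$. Put $c_i=c(\hat g,z_i)$, so that $c_2-c_1=(z_2-z_1)w$. The process $(\pi^{c_2}-\pi^{c_1})/(z_2-z_1)$ is nonnegative and finances $w$. Its initial value is $(x_2-x_1)/(z_2-z_1)=r/y<\bar p$, which contradicts Proposition 2.1(a). $\square$

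### 5.2. The proofs of Proposition 3.1 and Theorem 4.2

**Lemma 5.1.** *Let $L,a^1,a^2$ be nonnegative, adapted and càdlàg, and let $b^1,b^2$ be nonnegative and optional. Suppose that*
$$\mathbb E\Big[L_t+\sum_ja^j_t\int_s^tb^j_v\,dv\,\Big|\,\mathcal F_s\Big]\le L_s,\qquad s<t<T.$$
*Then $L+\sum_j\int_0^\cdot a^j_vb^j_v\,dv$ is a supermartingale.*

*Proof.* Iterate the inequality along a partition of $[s,t]$. As the mesh tends to zero, the value of $a^j$ at the first partition point after $v$ tends to $a^j_v$. Fatou's lemma concludes the proof. $\square$

**Lemma 5.2.** *If $Y$ is a supermartingale deflator, then $(Y,P^Y)\in\mathcal P$.*

*Proof.* Let $W\in\mathcal W$ have strategy $H$. For $t\ge s$,
$$W_s+\int_s^tH\,dS\ge W_t+\int_s^tw_v\,dv\ge0.$$
So $1+(W_s+\varepsilon)^{-1}(H\mathbf 1_{(s,T)})\cdot S$ belongs to $\mathcal X$. The deflator property and $\varepsilon\downarrow0$ give
$$\mathbb E\Big[Y_t\Big(W_t+\int_s^tw_v\,dv\Big)\Big|\,\mathcal F_s\Big]\le Y_sW_s.$$
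By Lemma 5.1, $YW+\int wY\,dt$ is a supermartingale. Hence $P^Y\le YW$. Since $P^Y+\int wY\,dt$ is a martingale, (P1) and (P2) follow. $\square$

**Lemma 5.3.** *Let $z\ge0$, let $X$ finance $c(g,z)$ from $x$, and let $(Y,P)\in\mathcal P$. Then $X\ge N\pi$ and $YX-PN\ge0$, and*
$$YX-PN+\int_0^\cdot g_t(Y_t+\beta_tP_t)\,dt \tag{5.4}$$
*is a supermartingale. In particular, $\langle g,Y+\beta P\rangle\le xY_0-zP_0$.*

*Proof.* Suppose first that $z>0$. Let $H$ be the strategy of $X$, and fix $s<T$. Since $N$ is nondecreasing, for $t\ge s$ we have
$$W'_t:=\frac1{N_s}\Big(X_s+\int_s^tH\,dS\Big)-\int_s^tw_v\,dv\ \ge\ \frac1{N_s}\Big(X_t+\int_s^tg_v\,dv\Big)\ge0.$$
Let $\Omega_m=\{W'_s\le\pi_s+m\}\in\mathcal F_s$. Define $W=W'$ on $[s,T)\times\Omega_m$ and $W=\pi+m$ elsewhere. Then $W\in\mathcal W$, because switching to $W'$ requires only an extra withdrawal at time $s$.

The events $\Omega_m$ increase to $\Omega$. So $W\ge\pi$ gives $X_s\ge N_s\pi_s$. By right-continuity, $X\ge N\pi$, and hence $YX-PN\ge N(Y\pi-P)\ge0$.

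Next apply (P2) to $W$ on $\Omega_m$, multiply by $N_s$, and let $m\to\infty$. Since $N_s=N_t-\int_s^t\beta g\,dv$, we obtain
$$\mathbb E\Big[Y_tX_t-P_tN_t+Y_t\int_s^tg\,dv+P_t\int_s^t\beta g\,dv\,\Big|\,\mathcal F_s\Big]\le Y_sX_s-P_sN_s.$$
Lemma 5.1 shows that (5.4) is a supermartingale.

If $z=0$, apply this result to $X+\varepsilon(\pi+K^w)$, which finances $c(g,\varepsilon)$, and let $\varepsilon\downarrow0$. $\square$

For a pair, write $e(Y,P)=(Y_0,\bar pY_0-P_0)\in\mathbb R^2_+$. Then
$$xY_0-zP_0=(x-\bar pz,\,z)\cdot e(Y,P). \tag{5.5}$$
Inequalities between vectors are understood coordinatewise.

**Lemma 5.4.** *Let $(Y^n,P^n)\in\mathcal P$ with $e(Y^n,P^n)\to e\in\mathbb R^2$. Then some sequence of forward convex combinations converges a.e. to a pair $(Y,P)\in\mathcal P$ with $e(Y,P)\le e$.*

*Proof.* The processes $Y^n$ and $P^n$ are nonnegative supermartingales with bounded initial values. They are therefore bounded in $L^1(e^{-t}dt\otimes\mathbb P)$. By the Komlós-type lemma [6, Lemma A1.1], after passing to forward convex combinations they converge a.e. to finite optional processes $Y'$ and $P'$.

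There is a set $\mathbb T\ni0$ of full Lebesgue measure such that this convergence holds a.s. at each $t\in\mathbb T$. By the conditional Fatou lemma, the processes
$$Y',\qquad P',\qquad P'+\int_0^\cdot wY'\,dt,\qquad Y'W-P'\quad(W\in\mathcal W)$$
are nonnegative supermartingales indexed by $\mathbb T$.

Let $Y$ and $P$ be the right limits of $Y'$ and $P'$ along a countable dense subset of $\mathbb T$. They are càdlàg supermartingales. Moreover, $(Y_t,P_t)=(Y'_t,P'_t)$ a.s. at each $t\in\mathbb T$ where the monotone functions $\mathbb EY'_t$ and $\mathbb EP'_t$ are right-continuous along $\mathbb T$. This excludes only countably many times.

Thus $(Y,P)=(Y',P')$ a.e., and (P1) and (P2) hold along a dense set of times. For nonnegative right-continuous processes, the supermartingale inequality extends to all times by truncation and dominated convergence. Finally, Fatou's lemma as $t\downarrow0$, applied to $Y'$ and to $Y'\pi-P'$, gives $e(Y,P)\le e$. $\square$

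*Proof of Proposition 3.1.* Lemma 5.3 and (5.5) show that (b) implies (a).

Assume (a). Let $\Theta$ be the set of $e\in\mathbb R^2_+$ for which some pair satisfies $\Gamma\le Y+\beta P$ and $e(Y,P)\le e$. This set is convex and stable under adding elements of $\mathbb R^2_+$. It is closed by Lemma 5.4. We must show that $e^*=(y,\bar py-r)$ belongs to $\Theta$.

Suppose not. By separation, there are $a,z\ge0$ and $k\in\mathbb R$ with
$$(a,z)\cdot e^*<k<\inf_{e\in\Theta}(a,z)\cdot e,$$
where $\inf\varnothing=\infty$. Increasing $a$ slightly, we may assume $a>0$. Put $x=a+\bar pz$. Then $(x,z)\in\mathcal H_+$, and $(a,z)\cdot e^*=xy-zr\ge0$ by (a). Hence $k>0$ and $\Gamma/k\in\mathcal A(x,z)^\circ$.

By (5.1) and the bipolar theorem, $\Gamma$ is an a.e. limit of processes dominated by elements of $k\mathcal D_0(x,z)$. By Lemma 5.2, these elements have the form $Y^n+\beta P^n$, with $(Y^n,P^n)\in\mathcal P$ and $(a,z)\cdot e(Y^n,P^n)=k$. As $Y^n_0\le k/a$, the vectors $e(Y^n,P^n)$ converge along a subsequence. Lemma 5.4 now gives a point $e\in\Theta$ with $(a,z)\cdot e\le k$, a contradiction. $\square$

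*Proof of Theorem 4.2.* (i) For $g\in\mathcal A(x,z)$ and $(Y,P)\in\mathcal P$, Fenchel's inequality and Lemma 5.3 give
$$\mathbb U(g)\le\mathbb V(Y+\beta P)+\langle g,Y+\beta P\rangle\le\mathbb V(Y+\beta P)+xY_0-zP_0. \tag{5.6}$$
The pointwise Fenchel inequality at $g^*$ shows that $V^-(Y+\beta P)$ is integrable. Also $\mathbb U(g)\le u(x,z)<\infty$. So equality holds throughout (5.6) if and only if (4.2) holds.

Let $(y,-r)$ be any supergradient of $u$ at $(x,z)$. By Theorem 4.1(iii) and Proposition 3.1, there is a pair with $\Gamma^*\le Y+\beta P$ and $e(Y,P)\le(y,\bar py-r)$. Then
$$xy-zr=\langle g^*,\Gamma^*\rangle\le\langle g^*,Y+\beta P\rangle\le xY_0-zP_0\le xy-zr. \tag{5.7}$$
All these inequalities are equalities. Since $g^*>0$, the pair satisfies (4.2) with $g^*$. This proves (i).

(ii) Let $(Y,P)$ be a minimizer. Then $0<\Gamma^*\le(1+\beta\pi)Y$ a.e. A nonnegative supermartingale is absorbed at zero, so $Y>0$ on $[0,T)$.

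For the optimal plan, the supermartingale (5.4) dominates $\int_0^\cdot g^*\Gamma^*dt$. Hence it dominates the martingale $G+\int_0^\cdot g^*\Gamma^*dt$. By (4.2), the two have the same initial value, so they coincide. Thus $YX^*-PN^*=G$, which determines $X^*$.

(iii) Every minimizer solves the linear system
$$Y+\beta P=\Gamma^*,\qquad X^*Y-N^*P=G\qquad\text{a.e.}$$
Its determinant is $-(N^*+\beta X^*)\le-z<0$. Solving it and using $Z^*=wN^*$ and $\delta=w\beta$ gives (4.3). Right-continuity then gives uniqueness up to indistinguishability.

Both weights in (5.5) are positive when $z>0$. Equality in (5.7) therefore forces $(y,r)=(Y_0,P_0)$. As the pair is unique, $u$ has exactly one supergradient at each point of $\mathcal H\cap\{z>0\}$. So it is $C^1$ there [21, Section 25].

(iv) By (3.1), a supermartingale deflator $D$ satisfies (1.1) at $c^*$ exactly when $(D,P^D)$ satisfies (4.2) with $g^*$. Now use Lemma 5.2, (i) and (iii). $\square$

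### 5.3. The proof of Theorem 4.3

Write $\doteq$ for equality up to the differential of a local martingale. By (P1), there is a predictable nondecreasing process $B$ with $B_0=0$ and
$$dP\doteq-wY\,dt-dB.$$

**Step 1: the drift of deflated wealth.** Let $L=H\cdot S$. The semimartingale $Y_-\cdot L+[Y,L]$ is continuous. Denote its finite variation part by $\Lambda$. For each integer $n$, the stochastic exponential $X=\mathcal E(nL)$ is a strictly positive element of $\mathcal X$, and
$$d(YX)\doteq X(n\,d\Lambda-dA).$$
Since $YX$ is a supermartingale, $n\,d\Lambda\le dA$ for all integers $n$. Hence $\Lambda=0$. Consequently, on any interval where $dX=H\,dS-c\,dt$,
$$d(YX)\doteq-Yc\,dt-X\,dA. \tag{5.8}$$

**Step 2: $dB\le\pi_-\,dA$.** For rational $s\in[0,T)$, the process $W^s=\pi+K^w-K^w_{\cdot\wedge s}$ belongs to $\mathcal W$ and has no withdrawals after $s$. By (5.8),
$$d(YW^s-P)\doteq dB-W^s\,dA\qquad\text{on }(s,T).$$
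So (P2) gives $dB\le W^s\,dA$ on $(s,T)$, simultaneously for all such $s$. As $s\uparrow t$, we have $W^s_t\to\pi_t+\Delta K^w_t=\pi_{t-}$. This proves the claim.

**Step 3: equality.** By Lemma 5.3 and continuity of $X^*$ and $N^*$, we have $X^*\ge N^*\pi_-$. By Theorem 4.2(ii), the process (5.4) is a martingale for the optimal plan. Using (5.8) and $c^*=g^*+wN^*$, we find that its drift is $N^*dB-X^*dA$. Hence
$$X^*\,dA=N^*\,dB\le N^*\pi_-\,dA\le X^*\,dA.$$
As $N^*\ge z>0$, it follows that $dB=\pi_-\,dA$ and $(X^*-N^*\pi_-)\,dA=0$.

Finally, if (1.1) holds for some supermartingale deflator, then $P=P^Y$ by Theorem 4.2(iv), so $B=0$. Since $X^*\ge N^*\pi>0$, this forces $A=0$. $\square$

### 5.4. The proof of Theorem 4.4

Take for $\mathcal M$ the densities of equivalent local martingale measures. Fix one such measure $\mathbb Q$, with density process $D$, and write $K=K^w$. Recall that $\pi_t\le(T-t)\|w\|_\infty$, so $\pi_{T-}=0$. By (2.2), $K_{T-}<\infty$ a.s.

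Condition (a) is equivalent to $K\equiv0$. Indeed, (a) implies $K\equiv0$ by (2.2). Conversely, if $K\equiv0$, then $\pi+\int w\,dt$ is a bounded martingale under every equivalent local martingale measure, which gives (a).

Suppose that (a) holds. Then $\pi$ is continuous, and the nonnegative process $R=X^*-N^*\pi$ satisfies
$$dR=(H^*-N^*H^w)\,dS-(1+\beta\pi)g^*\,dt,$$
where $H^*$ is the strategy of $X^*$. So $R$ finances a strictly positive stream, and therefore $R>0$ on $[0,T)$. Theorem 4.3 gives $A\equiv0$.

Now suppose that (a) fails. We construct a plan that reaches the subsistence boundary, and then a utility for which it is optimal.

**Step 1: the plan.** Choose $\varepsilon>0$ so that $\sigma=\inf\{t:K_t>\varepsilon\}\wedge T$ satisfies $\mathbb P(\sigma<T)>0$. We have $\sigma>0$. Since all martingales are continuous, $\sigma$ is predictable. Let $\sigma_n<\sigma$ be an announcing sequence, and choose constants $a_n>0$ with $\mathbb P(a_n(\sigma-\sigma_n)<1)\le2^{-n}$. Define
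$$\lambda_t=1+\sum_na_n\mathbf 1_{\{\sigma_n\le t\}}\quad(t<\sigma),\qquad\lambda_t=\frac1{T-t}\quad(\sigma\le t<T).$$
On each of $[0,\sigma)$ and $[\sigma,T)$, when nonempty, $\lambda$ is pathwise locally bounded and has infinite integral. For the first interval, this uses the Borel–Cantelli lemma.

Solve pathwise on $[0,\sigma)$ the linear equations
$$dR=N\,dK-\lambda R\,dt,\qquad dN=\beta g\,dt,\qquad g=\frac{\lambda R}{1+\beta\pi},$$
with $R_0=x-\bar pz>0$ and $N_0=z$. The solution is adapted, with $R>0$ and $N\ge z$.

With $b=\|\beta\|_\infty$, we have $d(N+bR)\le bN\,dK$. Gronwall's inequality gives $N\le(z+bR_0)e^{bK}$. Therefore $\int_0^\sigma\lambda R\,dt<\infty$, and $R_{\sigma-}$ exists. Since $\int_0^\sigma\lambda\,dt=\infty$, we get $R_{\sigma-}=0$.

On $\{\sigma<T\}$, continue the solution from $N_\sigma=N_{\sigma-}$ and $R_\sigma=N_\sigma\Delta K_\sigma$. For $t>\sigma$ we have $K_t>\varepsilon\ge K_{\sigma-}$, so $R_t>0$. As before, $R_{T-}=0$. In particular, $g>0$ a.e.

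The process $X=N\pi+R\ge0$ satisfies $X_0=x$ and $dX=NH^w\,dS-c\,dt$, where $c=c(g,z)$. Thus $g\in\mathcal A(x,z)$, and $\int_0^Tc\,dt$ is $\mathbb Q$-integrable. Moreover, $N\le z+b\int_0^Tc\,dt$. Since $R+\int\lambda R\,dt$ is nondecreasing and $R_{T-}=0$,
$$R\le\int_0^T\lambda R\,dt\le\|1+\beta\pi\|_\infty\int_0^Tc\,dt.$$
So the $\mathbb Q$-local martingale $X+\int c\,dt$ is uniformly integrable. For $\tau\in\{\sigma,T\}$ we have $R_{\tau-}=0$, and hence
$$x=\mathbb E^{\mathbb Q}\Big[\int_0^\tau c_t\,dt+N_{\tau-}\pi_{\tau-}\Big]. \tag{5.9}$$

**Step 2: two supporting pairs.** For $\tau\in\{\sigma,T\}$, define
$$Y^{(\tau)}_t=D_t\mathbf 1_{\{t<\tau\}},\qquad P^{(\tau)}_t=D_t\mathbf 1_{\{t<\tau\}}\,\mathbb E^{\mathbb Q}\Big[\int_t^\tau w_s\,ds+\pi_{\tau-}\,\Big|\,\mathcal F_t\Big].$$
Property (P1) holds because
$$P^{(\tau)}_t+\int_0^twY^{(\tau)}ds=\mathbb E\Big[\int_0^\tau wD\,ds+D_\tau\pi_{\tau-}\,\Big|\,\mathcal F_t\Big]-D_\tau\pi_{\tau-}\mathbf 1_{\{t\ge\tau\}}.$$

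For (P2), let $W\in\mathcal W$. Then $L=W+\int w\,dt$ is a nonnegative $\mathbb Q$-supermartingale. Stopping along a sequence announcing $\tau$ and using Fatou's lemma, we see that
$$\Xi_t=L_t\mathbf 1_{\{t<\tau\}}+L_{\tau-}\mathbf 1_{\{t\ge\tau\}}-\mathbb E^{\mathbb Q}\Big[\int_0^\tau w\,ds+\pi_{\tau-}\,\Big|\,\mathcal F_t\Big]$$
is a $\mathbb Q$-supermartingale on $[0,T]$. Its terminal value is $W_{\tau-}-\pi_{\tau-}\ge0$. So $\Xi$ and $\Xi\mathbf 1_{[0,\tau)}$ are nonnegative $\mathbb Q$-supermartingales. Since $Y^{(\tau)}W-P^{(\tau)}=D\,\Xi\mathbf 1_{[0,\tau)}$, property (P2) follows.

Inserting (2.4) into (5.9), and using Tonelli's theorem and optional projection, gives
$$\langle g,Y^{(\tau)}+\beta P^{(\tau)}\rangle=xY_0^{(\tau)}-zP_0^{(\tau)}.$$
Hence the sum $(Y,P)$ of the two pairs satisfies the second condition in (4.2).

**Step 3: the utility.** Put $\Gamma=Y+\beta P$ and $\theta=g\Gamma$. Then $\theta$ is integrable, and $D\le\Gamma\le CD$ for a constant $C$. Define
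$$U(t,\xi)=\theta_t\log(\xi/g_t),$$
with $U=\log$ on the null set $\{g=0\}$. Then $U'(g)=\Gamma$ a.e.

For every $a>0$, we have $ag\in\mathcal A(ax,0)$, and $\mathbb U(ag)$ is finite. For every $y>0$,
$$V(y\Gamma^D)=\theta\big(\log(\Gamma/(y\Gamma^D))-1\big)\le\theta\log(C/y).$$
So (F) holds, and $(Y,P)$ is the unique minimizer by Theorem 4.2. As $Y=D+D\mathbf 1_{[0,\sigma)}$, we have $A=D_\sigma\mathbf 1_{[\sigma,T)}\not\equiv0$. $\square$

### 5.5. Verification of the examples

*Example 4.1.* Here $w=\beta=1$ on $[0,1)$, while $w_t=e^{-\eta(t-1)}$ and $\beta=0$ on $[1,2)$. Put
$$\xi=1-\int_1^2w_t\,dt\in[\eta/3,\eta/2],\qquad m=\mathbb E[1/\xi]\le6.$$
The coefficients are bounded, the claim $\int_0^2w\,dt=2-\xi$ is not replicable, and (F) holds by Remark 4.1. We have $\pi_t=2-t$ for $t<1$ and $\pi_t=\int_t^2w\,ds$ for $t\ge1$. Define

| | $Y_t$ | $P_t$ | $g_t$ | $N_t$ | $X_t$ |
|---|---|---|---|---|---|
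| $t<1$ | $7$ | $13-7t$ | $(20-7t)^{-1}$ | $1-\int_t^1g\,ds$ | $1+\int_t^1(g+N)\,ds$ |
| $t\ge1$ | $1/\xi$ | $\pi_t/\xi$ | $\xi$ | $1$ | $\pi_t+\xi(2-t)$ |

Take $z=N_0>0$ and $x=X_0>2z$. Then $X$ finances $c(g,z)$.

The process $P+\int wY\,dt$ is constant on each of the two intervals. Its expected jump at time $1$ is $m-7<0$, so (P1) holds.

For $W\in\mathcal W$, the difference $W-\pi$ is nonnegative and is nonincreasing on each interval. Also $(W-\pi)_1\le(W-\pi)_{1-}+\xi$. The process $YW-P$ equals $7(W-\pi)+1$ before time $1$ and $(W-\pi)/\xi$ afterwards. Since $m\le7$, (P2) holds.

Finally, $g(Y+\beta P)=1$ and $Y_tX_t-P_tN_t=2-t$, so (4.2) holds. Thus $\Gamma^*=Y+\beta P$.

Suppose that $\Gamma^*=\Gamma^D$. Then $D=1/\xi$ a.e. on $[1,2)$, and
$$D_t+\int_t^1D_s\,ds+m-1=20-7t\qquad\text{for a.e. }t<1.$$
The only solution is $D_t=7+(7-m)e^{t-1}$, which is strictly increasing. So $D$ is not a supermartingale. $\square$

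*Example 4.2.* The claim $\int_0^1w\,dt$ takes the values $1$ and $2$, so $\underline p=1$ and $\bar p=2$. The remaining hypotheses of [26] hold because $\alpha=0$, $U=\log$, and $u(x,0)\le\log x$.

For every $t<1$, the conditional essential supremum of this claim given $\mathcal F_t$ is $2$. Hence $\pi_t=2-\int_0^tw\,ds$. For $z\ge0$, the process $X=x-\int c(g,z)\,dt$ satisfies
$$X-N\pi=x-2z-\int_0^\cdot(1+\beta\pi)g\,dt.$$
By Lemma 5.3, $g\in\mathcal A(x,z)$ if and only if $\int_0^1(1+\beta\pi)g\,dt\le x-2z$ a.s. So on $\mathcal H_+$, the function $u$ depends only on $x-2z$. Every supergradient $(y,-r)$ at a point with $z>0$ therefore has $r=2y$. $\square$
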